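# Risk-Optimal Arm Selection Without Tail Assumptions: Sharp Misallocation Bounds for Monotone Criteria, Variance and the Sharpe Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a learner must pull suboptimal arms when $K$ arms are ranked by a risk criterion and nothing is known about the tails of the rewards. We treat every criterion that is monotone in stochastic dominance, and every function of finitely many moments. We first prove a finite-sample coverage bound for empirical likelihood and a finite-sample Sanov bound, both valid for all distributions and all monotone criteria. We then show that the empirical likelihood index policy `EL-UCB` pulls a suboptimal arm at most $\kappa^{-1}\big(\sqrt{\log n}+\mathcal O(\sqrt{\log(e+\kappa^{-1}\log n)})\big)^2+3$ times in expectation. Here $n$ is the horizon and $\kappa$ is a clipped Kullback–Leibler distance from the arm to optimality. The bound is uniform over distributions and monotone criteria. A minimax lower bound matches both its leading constant and the order of its second term when the gaps vanish. As an application, `EL-UCB` attains the exact Burnetas–Katehakis constant for minimum variance, mean–variance and the Sharpe ratio, assuming only finite positive variances and, for the last, a positive best ratio. For maximum variance, logarithmic misallocation is impossible in this generality.

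## I. Introduction and Motivation

Risk-aware decisions rank alternatives by variance, Sharpe ratio (SR), quantiles, conditional value-at-risk (CVaR) or a utility. Khurshid, Ghatak and Abdulla [1] study the resulting bandit problem through its *misallocation*, the expected number of suboptimal pulls. They obtain logarithmic bounds for the variance of bounded rewards and for the SR of sub-Gaussian rewards. They also ask for a minimax theory that is distribution-free and allows vanishing gaps.

The usual route to such bounds is to fix a criterion, assume a tail condition, and prove a concentration inequality for that pair. The tail condition is then an input to the algorithm, although tails are what a risk-aware learner knows least about. This paper replaces the case-by-case route with one finite-time theorem. It also determines, for the standard criteria, when tail information is needed at all.

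### A. Related work

*1) Literature in bandit setting.* The asymptotic benchmark is due to Lai and Robbins [2] and Burnetas and Katehakis [3]. For the mean it is attained under bounded rewards [4], [5], semi-bounded rewards [6], and a known moment bound [7]. Without tail information, logarithmic regret for the mean is impossible [8]. Ramdas [9] characterizes the reward classes in which the benchmark for the mean is attainable, and gives a semicontinuity condition that suffices. That characterization is asymptotic.

For other criteria, logarithmic bounds without sharp constants are known for quantiles [10] and for criteria with a modulus of continuity [11]. Sharp constants are known for CVaR with bounded rewards [12] and for a class of continuous criteria on finite supports [13]. The closest work is by Chang [14]. It gives asymptotic optimality for continuous criteria, including the SR, when the arms have bounded densities and bounded or sub-Gaussian rewards. Our finite-time bound assumes no continuity, density or tail bound.

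*2) Literature in statistics.* The index we use is Owen's empirical likelihood bound [15], which was used for mean-reward bandits in [4]. For moment constraints its coverage follows from Cover's mixture argument [16], as in [7], [17]; our Lemma 1 is a version of that argument. Csiszár [18] proved a finite-sample Sanov bound for convex sets, whereas the sets here need not be convex. Our proof uses the concave majorant of the empirical distribution function, studied through exponential spacings in [19], and the classical description of its faces [20]. The multiscale lower bound is in the spirit of testing against the monotone cone [21]. Shao's self-normalized large deviations [22] are the precedent for one-sided control of the SR without moment conditions.

### B. Contributions and Organization

1. **Concentration for all monotone criteria.** Theorem 1 and Corollary 1 give explicit coverage and large deviation bounds that hold for every distribution (Section II).
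2. **Misallocation and minimax optimality.** Theorem 2 bounds the misallocation of `EL-UCB` at every horizon. Theorem 3 matches its first two terms (Section II).

   **Key novelty in 1) and 2):** To our knowledge, these are the first finite-time bounds with the sharp leading constant that are uniform over an infinite-dimensional family of criteria. The second term is the unavoidable cost of that uniformity.
3. **Exact constants without tail assumptions.** Section III proves asymptotic optimality and classifies the rank-dependent utilities that admit logarithmic misallocation. Section IV settles variance, mean–variance and the SR.

   **Key novelty in 3):** The optimal constant for the SR is attained under finite variance alone, with no known bound on any moment.

## II. Problem Formulation for Misallocation

Let $\mathcal P$ be a known set of laws on a closed interval $I\subseteq\mathbb R$, possibly $I=\mathbb R$. Let $\rho:\mathcal P\to[-\infty,\infty]$ be a criterion. Arm $i\in\{1,\dots,K\}$, where $K\ge2$, yields i.i.d. rewards from an unknown law $\nu_i\in\mathcal P$ with $\rho(\nu_i)$ finite. The arms are independent. The optimal arm $*$ is unique and has value $\rho_*$. With $s_i(n)$ the number of pulls of arm $i$ up to time $n$, the misallocation is
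$$\mathcal M(n)=\sum_{i\ne *}\mathbb E[s_i(n)].$$

We write $\lambda f=\int f\,d\lambda$, $F_\lambda$ for the distribution function, and $D(\nu,\lambda)=\nu\log(d\nu/d\lambda)$ for the Kullback–Leibler divergence. The relation $\lambda\succeq\nu$ means $F_\lambda\le F_\nu$. The empirical law of $s$ samples from $\nu$ is $\hat\nu_s$, and
$$h_s=2+\log s .$$

### A. Preliminaries for upper bound

**Definition 1.** A criterion is *monotone* if $\mathcal P$ consists of all laws on $I$ and $\lambda\succeq\nu$ implies $\rho(\lambda)\ge\rho(\nu)$. Its *order* is $p=1$.

Examples are quantiles, CVaR, spectral and distortion measures, and expected utilities.

**Definition 2.** Let $T_1,\dots,T_q$, with $q\le p$, be continuous functions on $I$. Suppose that for every nontrivial linear combination of them, $I$ splits into at most $p$ intervals on which the combination is strictly monotone. A *moment criterion of order $p$* is any function of $(\lambda T_1,\dots,\lambda T_q)$. Its model $\mathcal P$ consists of all laws for which this vector exists and lies in a prescribed set.

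Variance, mean–variance and the SR have order $2$. On the sub-Gaussian model $\{\lambda:\lambda e^{x^2/v^2}\le2\}$ they have order $4$, by Rolle's theorem.

**Definition 3.** For $b\ge1$, the clipped divergence and the complexity of arm $i\neq *$ are
$$D_b(\nu,\lambda)=\sup_{|f|\le b}\{\nu f-\lambda e^f+1\},\qquad \kappa_{i,b}=\sup_{r<\rho_*}\ \inf_{\lambda\in\mathcal P:\ \rho(\lambda)>r}D_b(\nu_i,\lambda).$$

The quantity $D_b$ increases to $D$ as $b\to\infty$, and equals $D$ when $|\log(d\nu/d\lambda)|\le b$. Some clipping is necessary in a finite-time bound. For example, $D(\mathrm{Bernoulli}(1-\Delta),\delta_1)=\infty$, yet about $1/\Delta$ samples are needed to distinguish these laws.

### B. `EL-UCB` Algorithm

**Algorithm 1** (`EL-UCB`). **Input:** $\mathcal P,\rho,p$.

1. Pull each arm once.
2. At each time $t>K$, compute for every arm, with $s=s_i(t-1)$,
$$B_i(t)=\sup\{\rho(\lambda):\lambda\in\mathcal P,\ sD(\hat\nu_{i,s},\lambda)\le\beta(s,t)\},\qquad \beta(s,t)=\big(\sqrt{\log t}+2\sqrt{ph_s}\big)^2 .$$
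3. Pull an arm with the largest index.

We set $\sup\emptyset=-\infty$ and assume that the indices are measurable.

### C. Upper bound on misallocation of `EL-UCB`

When $\nu$ is continuous, $D(\hat\nu_s,\nu)=\infty$, so the ball in Algorithm 1 never contains the true law. The next theorem shows that it contains a law that dominates the true one.

**Theorem 1.** *For every law $\nu$ on $I$ and every $s\ge1$, the sample can be coupled with a random variable $Z_s$ such that*
$$\mathbb P\Big(Z_s\ge(\sqrt x+\sqrt{h_s})^2\Big)\le e^{-x}\qquad\text{for all }x\ge0,$$
*and almost surely there are laws $\lambda\succeq\nu$ and $\mu\preceq\hat\nu_s$ on $I$ with*
$$sD(\hat\nu_s,\lambda)\le Z_s,\qquad sD(\mu,\nu)\le Z_s .$$
*The same statement holds with both orders reversed.*

*Proof.* See Appendix A.

**Corollary 1.** *Let $\rho$ be monotone, let $\Gamma$ be $\{\rho\ge r\}$ or $\{\rho\le r\}$, and put $J=\inf_{\mu\in\Gamma}D(\mu,\nu)$. Then*
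$$\mathbb P(\hat\nu_s\in\Gamma)\le\exp\Big(-\big(\sqrt{sJ}-\sqrt{h_s}\big)_+^2\Big).$$

*Proof.* If $\hat\nu_s\in\Gamma$, the law $\mu$ from the appropriate version of Theorem 1 is in $\Gamma$. Hence $Z_s\ge sJ$. ∎

Thus every monotone risk measure has a finite-sample concentration inequality with the Sanov exponent. For moment criteria, coverage comes from the following lemma.

**Lemma 1.** *In the setting of Definition 2, let $\nu\in\mathcal P$. With probability at least $1-e^{-x}$, some law $\lambda$ on $I$ with the same moment vector as $\nu$ satisfies $sD(\hat\nu_s,\lambda)\le x+ph_s$.*

*Proof.* See Appendix B.

**Theorem 2.** *There is a universal constant $C$ with the following property. For every monotone or moment criterion of order $p$, every instance, every $i\ne*$, every $n\ge3$ and every $b\ge1$, `EL-UCB` satisfies*
$$\mathbb E[s_i(n)]\le\frac1{\kappa_{i,b}}\left(\sqrt{\log n}+C\sqrt{bp\,\log\Big(e+\frac{bp\log n}{\kappa_{i,b}}\Big)}\right)^2+3 .$$

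*Proof.* See Appendix C.

The algorithm does not use $b$, so the bound may be minimized over $b$ for each arm.

### D. Lower bound on misallocation

Let $\mathcal M^\star(n,\kappa,\rho)$ be the minimax misallocation over two-armed instances whose suboptimal arm has $\kappa_{i,1}\ge\kappa$. The policy may know $n$, $\kappa$ and $\rho$.

**Theorem 3.** *There are universal constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $n^{-c}\le\kappa\le1/\log n$,*
$$\frac{\log n+c\sqrt{\log n\,\log(1/\kappa)}}{\kappa}\ \le\ \sup_{\rho\ \mathrm{monotone}}\mathcal M^\star(n,\kappa,\rho)\ \le\ \frac{\log n+C\sqrt{\log n\,\log(1/\kappa)}}{\kappa}.$$
*The lower bound already holds for $I=[0,1]$. The upper bound is attained by `EL-UCB`.*

*Proof.* See Appendix D.

## III. Asymptotic Optimality

Put $\mathcal K(\nu,r)=\inf\{D(\nu,\lambda):\lambda\in\mathcal P,\ \rho(\lambda)>r\}$ and $\mathcal K_i=\mathcal K(\nu_i,\rho_*)$. A policy is *consistent* if $\mathcal M(n)=o(n^a)$ for all $a>0$ on every instance. Every consistent policy obeys the Burnetas–Katehakis bound [3], [13]
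$$\liminf_{n\to\infty}\frac{\mathbb E[s_i(n)]}{\log n}\ge\frac1{\mathcal K_i}.\tag{1}$$
Consistency is needed only on the given instance and on those where $\nu_i$ is replaced by a law of value above $\rho_*$.

In the other direction, Theorem 2 gives
$$\limsup_{n\to\infty}\frac{\mathbb E[s_i(n)]}{\log n}\le\frac1{\kappa_i},\qquad\kappa_i=\lim_{b\to\infty}\kappa_{i,b}.\tag{2}$$
To compare the two constants for a monotone criterion, we need a condition on the extreme lower quantiles only.

**Definition 4.** A monotone $\rho$ is *tail-continuous at $\nu$* if for all $r'<r$ there is $\theta\in(0,1)$ with the following property. Whenever $\lambda\succeq\nu$ and $\rho(\lambda)>r$, the law with distribution function $\max\{F_\lambda,\min(F_\nu,\theta)\}$ has value above $r'$.

This law is $\lambda$ with its lowest $\theta$-fraction of quantiles replaced by those of $\nu$.

**Theorem 4.** *Suppose that one of the following holds.*

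*(a) $\rho$ is monotone and tail-continuous at $\nu_i$.*

*(b) $\rho$ is any weakly continuous criterion on all laws on a compact interval, and `EL-UCB` uses $p=\lceil\log(s+1)\rceil$ for an arm with $s$ samples.*

*Then*
$$\limsup_{n\to\infty}\frac{\mathbb E[s_i(n)]}{\log n}\le\frac1{\lim_{r\uparrow\rho_*}\mathcal K(\nu_i,r)} .$$
*This matches (1) unless $\rho_*$ is one of the at most countably many jumps of $\mathcal K(\nu_i,\cdot)$.*

*Proof.* See Appendix E.

Let $Q_\lambda(t)=\inf\{x:F_\lambda(x)>t\}$. A *rank-dependent utility* is
$$\rho(\lambda)=\int u(Q_\lambda(t))\,W(dt),$$
where $u$ is continuous and nondecreasing and $W$ is a probability measure on $(0,1)$. We set $\rho=-\infty$ if the negative part diverges.

**Corollary 2.** *Consider a rank-dependent utility on all laws on $\mathbb R$. Theorem 4(a) applies to every instance. If $u$ is bounded above, or $W$ vanishes near $1$, then `EL-UCB` has $\mathcal M(n)=\mathcal O(\log n)$ on every instance. Otherwise every consistent policy has $\mathcal M(n)/\log n\to\infty$ on every instance.*

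*Proof.* See Appendix E.

So quantiles, lower-tail CVaR and exponential utility need no tail information, while the mean and mean–CVaR do.

## IV. Heavy-Tailed Distributions, Variance and Sharpe Ratio

Write $m(\lambda)$ and $\sigma^2(\lambda)$ for the mean and variance. Let $\mathcal P_2$ be the set of all laws on $\mathbb R$ with $0<\sigma^2<\infty$.

**Theorem 5.**

*(a) Let $\mathcal P=\mathcal P_2$. Let $\rho$ be $-\sigma^2$, or $m-\omega\sigma^2$ with $\omega>0$, or the SR $m/\sigma$. In the last case assume $\rho_*>0$. Then every $\mathcal K_i$ is positive, and `EL-UCB` with $p=2$ satisfies*
$$\lim_{n\to\infty}\frac{\mathcal M(n)}{\log n}=\sum_{i\ne*}\frac1{\mathcal K_i}.$$

*(b) Let $\mathcal P=\mathcal P_2$. For $\rho=\sigma^2$, and for the SR when $\rho_*\le0$, every consistent policy has $\mathcal M(n)/\log n\to\infty$.*

*(c) Let $\rho=\sigma^2$ on a convex model as in Definition 2, such as the bounded or sub-Gaussian model. If $\rho_*<\sup_{\mathcal P}\rho$, then `EL-UCB` has $\limsup_n\mathcal M(n)/\log n\le\sum_{i\ne*}1/\mathcal K_i$.*

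*Proof.* See Appendix F.

There are no exceptional levels in this theorem. The contrast between (a) and (b) comes from rare, very large rewards that have not yet been observed. They can raise the variance without limit, but they cannot substantially lower it or raise a positive SR.

## V. Future Work

The index is an optimization over laws, and we make no claim about its computational cost for a general criterion. We have also not determined what is attainable at the exceptional levels in Theorem 4. Finally, Corollary 1 supplies the tail bounds used by fixed-budget elimination algorithms such as `SHVV` [1]. The optimal fixed-budget error for general criteria is not addressed here.

## VI. Appendices

Throughout, $L=\log n$.

### A. Proof of Theorem 1

**Step 1: Exponential variables.** Let $E_1,E_2,\dots$ be i.i.d. standard exponential variables. Put $H_k=\sum_{j\le k}1/j$, $Y_0=0$ and
$$Y_k=\sup_{g_1\ge\dots\ge g_k>0}\ \sum_{j\le k}\big(\log g_j-(g_j-1)E_j\big).$$
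We claim that
$$\mathbb E e^{aY_k}\le\exp\Big(\frac{a}{1-a}H_k\Big),\qquad0\le a<1.\tag{3}$$

Let $y_1,\dots,y_k$ be the successive slopes of the greatest convex minorant of the partial sums of the $E_j$. Summation by parts gives $\sum g_jE_j\ge\sum g_jy_j$, and $\sum E_j=\sum y_j$. Maximizing each term separately yields
$$Y_k\le\sum_j\varphi(y_j),\qquad\varphi(y)=y-1-\log y .$$

We use the following classical fact [20]. Take a $k$-step random walk with i.i.d. continuous increments. The unordered (length, increment) pairs of the faces of its convex minorant are distributed as follows. The lengths are the cycle lengths of a uniform permutation of $k$ items. Given the lengths, the increments are independent sums of that many steps.

Let $G$ be the average of $l$ standard exponentials, and let $R(z)=\Gamma(z+1)e^zz^{-z}$. Integration against the gamma density gives
$$\mathbb Ee^{al\varphi(G)}=\frac1{1-a}\cdot\frac{R((1-a)l)}{R(l)}\le\frac1{1-a}.$$
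The inequality holds because $(\log R)'(z)=\Gamma'(z+1)/\Gamma(z+1)-\log z>0$. The number of cycles has generating function $\prod_{j\le k}(1+(z-1)/j)\le e^{(z-1)H_k}$. Taking $z=1/(1-a)$ proves (3).

**Step 2: The uniform law.** Let $U_{(1)}<\dots<U_{(s)}$ be ordered uniform samples, with empirical law $\hat\nu_s$. Let $g$ be the left derivative of the least concave majorant of $F_{\hat\nu_s}$ on $[0,1]$. It is a nonincreasing probability density. Put $g_j=g(U_{(j)})$ and $Z_s=\sum_j\log g_j$.

Represent the $s+1$ spacings as $E_j/\sum_{l\le s+1}E_l$. Since $\int g=1$, we have $\sum_{j\le s}g_jE_j\le\sum_{j\le s+1}E_j$. Hence $Z_s\le Y_s+E_{s+1}$. By (3) and $H_s+1\le h_s$,
$$\mathbb Ee^{aZ_s}\le e^{ah_s/(1-a)} .$$
For $z\ge h_s$, Markov's inequality with $1-a=\sqrt{h_s/z}$ gives $\mathbb P(Z_s\ge z)\le e^{-(\sqrt z-\sqrt{h_s})^2}$.

Let $\mu$ have density $g$. Its distribution function is the majorant, so $\mu\preceq\hat\nu_s$. The laws $\mu$ and $\hat\nu_s$ give equal mass to each face, so $sD(\mu,\mathrm{Unif})=Z_s$.

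Let $\lambda$ put mass $1/(sg_j)$ at $U_{(j)}$ and equal Lebesgue measure on $(U_{(s)},1)$. For $u$ in a face $(u_0,u_1]$,
$$\lambda((u_0,u])=\frac{F_{\hat\nu_s}(u)-F_{\hat\nu_s}(u_0)}{g(u)}\le u-u_0,$$
with equality at $u_1$. So $\lambda$ is a probability law, $\lambda\succeq\mathrm{Unif}$, and $sD(\hat\nu_s,\lambda)=Z_s$.

**Step 3: General laws.** Push all these laws forward by $Q_\nu$. This preserves stochastic order and does not increase divergence. Reflection gives the reversed statement. ∎

### B. Proof of Lemma 1

Let $S$ be the support of $\nu$, and put $T=(1,T_1,\dots,T_q)$. Let $\mathcal G$ be the set of functions $g\ge0$ on $S$ that lie in the span of $T$ and have $\nu g=1$. It is compact and convex, of dimension at most $p$.

Let $M$ be the uniform average of $\prod_{j\le s}g(X_j)$ over $\mathcal G$, so that $\mathbb EM=1$. For $g_0\in\mathcal G$, the set $(sg_0+\mathcal G)/(s+1)$ has relative volume at least $(s+1)^{-p}$. On it the product is at least $e^{-1}\prod_jg_0(X_j)$. By Markov's inequality, with probability at least $1-e^{-x}$,
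$$s\sup_{g\in\mathcal G}\hat\nu_s\log g\le x+1+p\log(s+1)<x+ph_s.\tag{4}$$

For finite measures $\lambda$ on $S$, put
$$A(\lambda)=\sum_y\hat\nu_s\{y\}\log\frac{\hat\nu_s\{y\}}{\lambda\{y\}},\qquad\Phi(v)=\inf\{A(\lambda):\lambda T=v\}.$$
The vector $\nu T$ is in the relative interior of the cone of moment vectors. Indeed, a continuous $g\ge0$ with $\nu g=0$ vanishes on $S$.

The convex function $\Phi$ is finite on this relative interior, since a small multiple of $\hat\nu_sT$ can be subtracted from any of its points. So $\Phi$ has a subgradient at $\nu T$. That is, some $g$ in the span of $T$ satisfies
$$A(\lambda)+\lambda g\ge\Phi(\nu T)+\nu g\qquad\text{for all }\lambda .$$
Adding large point masses shows that $g\ge0$ on $S$ and $g>0$ at the sample points. In particular $\nu g>0$. The choice $d\lambda=(\nu g/g)\,d\hat\nu_s$ gives $\Phi(\nu T)\le\hat\nu_s\log(g/\nu g)$. Now apply (4). ∎

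### C. Proof of Theorem 2

We need three lemmas. The first is an approximate triangle inequality.

**Lemma 2.** *Let $|f|\le b$, $0<\varepsilon\le1/2$ and $\psi=1-\varepsilon f/(4+b)$. If $D(\mu,\lambda)\le\eta$ and $\mu\log\psi\le\log\nu\psi+\delta$, then*
$$\nu f-\lambda e^f+1\le(1+\varepsilon)\eta+(4+b)\delta/\varepsilon .$$

*Proof.* Put $a=\varepsilon/(4+b)$. For $|z|\le1/2$ we have $-z-z^2\le\log(1-z)\le-z$. The second hypothesis therefore gives
$$\nu f\le\mu f+a\,\mu f^2+\delta/a .$$

The first hypothesis gives $\mu\phi-\lambda e^\phi+1\le\eta$ for all bounded $\phi$. With $\phi=f$, this says $A:=\mu f-\lambda e^f+1\le\eta$. With $e^\phi=(1+e^f)/2$, it says $\mu\log\cosh(f/2)\le\eta-A/2$.

Differentiation shows that $\log\cosh z\ge z^2/(2+|z|)$. Hence $\mu f^2\le(4+b)(2\eta-A)$, and
$$\nu f-\lambda e^f+1\le A+\varepsilon(2\eta-A)+\delta/a\le(1+\varepsilon)\eta+\delta/a.\qquad∎$$

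A function has *$k$ pieces* if $I$ splits into at most $k$ intervals, possibly single points, on each of which it is monotone.

**Lemma 3.** *With probability at least $1-e^{-x}$, every $\psi:I\to[1/2,3/2]$ with $k$ pieces satisfies*
$$s(\hat\nu_s\log\psi-\log\nu\psi)\le7kh_s+2x .$$

*Proof.* Use the uniform representation of Appendix A and put $g=\psi\circ Q_\nu/\nu\psi$. Then $g\le3$ and $\int g=1$. The order statistics split into at most $k$ consecutive blocks, each lying in one piece.

In each block, discard the endpoint at which $g$ is largest. Each remaining point has its own adjacent spacing inside the block, on which $g$ is at least its value at that point. At most $k+1$ spacings are unused.

As in Step 2 of Appendix A, $\sum_j\log g(U_j)\le k\log3+V$. Here $V$ is a sum of at most $k$ variables of type $Y$ and at most $k+1$ exponentials. For fixed blocks and directions, these summands are independent and do not depend on $g$. So (3) gives $\mathbb Ee^{V/2}\le e^{2kh_s}$. There are at most $(2s)^k$ choices of blocks and directions, and a union bound finishes the proof. ∎

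**Lemma 4.** *Consider a moment criterion and let $\nu,\lambda\in\mathcal P$. There is $f$ with $|f|\le b$ and $2p+1$ pieces such that*
$$\nu f-\lambda e^f+1\ge\inf\{D_b(\nu,\lambda'):\lambda'T=\lambda T\}.$$

*Proof.* Extend the formula for $D_b(\nu,\cdot)$ to finite measures on $I$. The function $\Phi(v)=\inf\{D_b(\nu,\lambda'):\lambda'T=v\}$ is finite and convex on the cone of moment vectors.

Suppose first that $\lambda T$ is not interior to the cone. Then $\lambda$ is carried by the zeros of a nontrivial combination of the coordinates of $T$, and there are at most $p$ such zeros. The supremum defining $D_b(\nu,\lambda)$ is attained by an $f$ equal to $b$ off these points. This $f$ has $2p+1$ pieces.

Otherwise a subgradient gives $g$ in the span of $T$ with
$$D_b(\nu,\lambda')+\lambda'g\ge\Phi(\lambda T)+\lambda g\qquad\text{for all }\lambda' .$$
Since $D_b(\nu,t\delta_x)\le b+1-te^{-b}$, letting $t\to\infty$ shows that $g\ge e^{-b}$ on $I$.

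Put $f=\min(\log g,b)$, which has $p$ pieces. Take $d\lambda'=\mathbb I\{g\le e^b\}g^{-1}d\nu$. Pointwise maximization shows that the left side of the last display equals $\nu f+1$. Finally, $\lambda g\ge\lambda e^f$. ∎

**Step 1: The optimal arm.** Apply Theorem 1 or Lemma 1 with $\sqrt x=\sqrt{\log t}+\sqrt{ph_s}$. For $t\ge3$ we have $x\ge\log t+\sqrt{\log t}+h_s+\sqrt{h_s}$. Therefore
$$\sum_{t>K}\mathbb P(B_*(t)<\rho_*)\le\sum_{t\ge3}\frac{e^{-\sqrt{\log t}}}t\sum_{s\ge1}\frac{e^{-2-\sqrt{\log s}}}s\le6e^{-2}<1.\tag{5}$$

**Step 2: A suboptimal arm.** Suppose arm $i$ has $s$ samples and is pulled at a time $t\le n$ with $B_*(t)\ge\rho_*$. Write $\nu=\nu_i$, $\kappa=\kappa_{i,b}$ and $\eta=\beta(s,n)/s$. For every $r<\rho_*$ there is $\lambda\in\mathcal P$ with $\rho(\lambda)>r$ and $D(\hat\nu_s,\lambda)\le\eta$.

We show that, outside an event of probability at most $e^{-2h_s}$ that does not depend on $t$ or $r$,
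$$s\kappa\le(1+\varepsilon)\beta(s,n)+125\,bph_s/\varepsilon\qquad\text{for all }\varepsilon\in(0,1/2].\tag{6}$$

*Monotone criteria.* Theorem 1 with $x=2h_s$ gives $\mu\succeq\hat\nu_s$ with $sD(\mu,\nu)\le6h_s$. The monotone coupling provides a Markov kernel $P$ that only moves points upward and satisfies $\hat\nu_sP=\mu$. Let $P$ be the identity away from the sample points.

Then $\lambda P\succeq\lambda$, so $\rho(\lambda P)>r$. Data processing gives $D(\mu,\lambda P)\le\eta$. By the variational formula for $D$, Lemma 2 applies to $(\mu,\lambda P,\nu)$ for every $|f|\le b$, with $\delta=6h_s/s$. Take the supremum over $f$ and then let $r\uparrow\rho_*$ to obtain (6).

*Moment criteria.* Take $f$ from Lemma 4 and apply Lemma 2 with $\mu=\hat\nu_s$. Lemma 3, with $k=2p+1$ and $x=2h_s$, allows $\delta=25ph_s/s$. Every law with the moments of $\lambda$ lies in $\mathcal P$ and has value above $r$. Hence (6) follows again.

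**Step 3: Counting.** Optimizing $\varepsilon$ in (6) gives
$$\sqrt{s\kappa}\le\sqrt L+25\sqrt{bph_s}.\tag{7}$$
Since $h_s\le2\sqrt s$ and $L\ge1$, this implies $\sqrt s\le CbpL/\kappa$. Hence $h_s\le C'\log(e+bpL/\kappa)$. Substituting into (7) bounds $s$ by the main term of the theorem.

Each value of $s$ accounts for at most one pull. The initial pull, the sum (5), and $\sum_se^{-2h_s}$ each add at most $1$. ∎

### D. Proof of Theorem 3

The upper bound is Theorem 2 with $b=p=1$, since $L\le1/\kappa\le n$. We prove the lower bound. All implied constants are universal.

**Step 1: The alternatives.** Let $\nu$ be uniform on $[0,1]$ and $d=\lfloor\frac12\log_2(1/\kappa)\rfloor$. For $1\le j\le d$, let $J_j=[2^{-j-1},2^{-j})$ and $a_j=a2^{j/2}$, where $a>0$ satisfies $a_d\le1/10$.

Define $q_0=1-2a_d$ on $[0,2^{-d-1})$ and $q_0=1$ on $[1/2,1]$. On $J_j$, let $q_0$ rise linearly from $1-1.2a_j$ to $1-a_j$. For $\tau\in\{-1,1\}^d$, put
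$$w_j(x)=\frac{a_j}{50}\cos(2^{j+2}\pi x)\,\mathbb I\{x\in J_j\},\qquad q_\tau=q_0\exp\Big(\sum_j\tau_jw_j\Big).$$

Each $q_\tau$ is nondecreasing. Inside $J_j$ we have $(\log q_0)'\ge0.2a_j/|J_j|\ge|w_j'|$. At the endpoints, the jumps of $\log q_0$ exceed those of the perturbation.

On $J_j$, the function $q_0$ is affine, while $\sinh w_j$ is symmetric about the midpoint and has integral zero. So $z=\int q_\tau$ does not depend on $\tau$. Let $\lambda_\tau$ have density $q_\tau/z$. Since $\nu w_j=0$, the divergence $D(\nu,\lambda_\tau)=\nu\log(z/q_0)$ does not depend on $\tau$ either.

The function $G=-\log q_\tau$ takes values in $[0,1]$, vanishes on $[1/2,1]$, and is of order $a_j$ on $J_j$. Therefore
$$D(\nu,\lambda_\tau)=\log\nu e^{-(G-\nu G)}\asymp\operatorname{Var}_\nu G\asymp\nu G^2\asymp da^2 .$$
The divergence is continuous in $a$. At the largest permitted $a$ it is of order $d2^{-d}\ge\sqrt\kappa$. For large $n$ we can thus choose $a$ so that it equals $\kappa$. Then $v:=\nu w_j^2=a^2/10^4\asymp\kappa/d$.

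**Step 2: The criterion.** Set $\rho(\lambda)=2$ if $\lambda\succeq\lambda_\tau$ for some $\tau$. Otherwise set $\rho(\lambda)=1$ if $\lambda\succeq\delta_{1/2}$, and $\rho(\lambda)=0$ if not. This criterion is monotone.

Consider the instances $\mathbb P_0=(\delta_{1/2},\nu)$ and $\mathbb P_\tau=(\delta_{1/2},\lambda_\tau)$. The first arm is optimal under $\mathbb P_0$, and the second under $\mathbb P_\tau$. All these instances have complexity at least $\kappa$, by the following test functions.

- The function $f=\log(z/q_\tau)$ is nonincreasing and $|f|\le1$. So $D_1(\nu,\lambda)\ge\kappa$ for $\lambda\succeq\lambda_\tau$.
- The function $f=\mathbb I_{[0,1/2)}$ gives $D_1(\nu,\lambda)\ge1/2$ for $\lambda\succeq\delta_{1/2}$.
- The function $f=-\mathbb I_{(1/2,1]}$ gives $D_1(\delta_{1/2},\lambda)\ge(1-e^{-1})/2$ for $\lambda\succeq\lambda_\tau$.

**Step 3: Change of measure.** We may assume that the policy has $\mathcal M(n)\le2L/\kappa$ on all these instances, since otherwise the claim holds. Put $N=s_2(n)$ and $\epsilon=4L/(\kappa n)$. Markov's inequality gives
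$$\mathbb P_0(N>n/2)\le\epsilon,\qquad\mathbb P_\tau(N\le n/2)\le\epsilon .$$
Also $\log(1/\epsilon)\ge L-Cd\ge L/2$ when $c$ is small.

Let $\mathbb Q$ be the uniform mixture of the laws of the history under the $\mathbb P_\tau$. Data processing gives $D(\mathbb P_0,\mathbb Q)\ge L-C'd$. Let $X_1,X_2,\dots$ be the rewards of arm 2 and $S_j(s)=\sum_{t\le s}w_j(X_t)$. Then
$$\frac{d\mathbb Q}{d\mathbb P_0}=\prod_{t\le N}\frac{q_0(X_t)}z\ \prod_{j\le d}\cosh S_j(N).$$
Wald's identity and $\log\cosh y\ge|y|-\log2$ yield
$$\kappa\,\mathbb E_0N\ge L-C''d+\sum_{j\le d}\mathbb E_0|S_j(N)|.\tag{8}$$

**Step 4: The fluctuations.** Put $s_0=\lfloor L/(48\kappa)\rfloor\le n/2$. The event $\{N<s_0\}$ depends only on $X_1,\dots,X_{s_0}$ and the policy's randomness. Data processing gives
$$s_0\kappa\ge\mathbb P_0(N<s_0)\log(1/\epsilon)-\log2 .$$
Hence $\mathbb P_0(N<s_0)\le1/16$ for large $n$.

We have $s_0v\asymp L/d$, so $s_0v\ge1$ when $c$ is small. Thus $\mathbb E_0S_j(s_0)^4\le4(s_0v)^2$, and Hölder's inequality gives $\mathbb E_0|S_j(s_0)|\ge\frac12\sqrt{s_0v}$. By optional stopping for the submartingale $|S_j|$ and Cauchy–Schwarz,
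$$\mathbb E_0|S_j(N)|\ge\mathbb E_0\big[|S_j(s_0)|\,\mathbb I\{N\ge s_0\}\big]\ge\tfrac14\sqrt{s_0v}.$$

Now (8) gives $\kappa\,\mathbb E_0N\ge L+c'\sqrt{Ld}-C''d$. For small $c$, the last term is at most half the middle one. Since $d\asymp\log(1/\kappa)$, the theorem follows. ∎

### E. Proofs of Theorem 4 and Corollary 2

**Removing the clipping.** Write $\nu=\nu_i$, $\alpha=e^{-b}$ and $\lambda^\alpha=(1-\alpha)\lambda+\alpha\nu$. The density $g=d\nu/d\lambda^\alpha$ is at most $e^b$. Since $\lambda^\alpha g=1$ and $\nu g\ge1$, we have $\lambda g\le1$. The test function $f=\log\max(g,\alpha)$ then gives
$$D(\nu,\lambda^\alpha)\le D_b(\nu,\lambda)+\alpha.\tag{9}$$
Also, by data processing, if $\nu(A)>0$ then
$$D(\nu,\lambda^\alpha)\le c+1\quad\Longrightarrow\quad\lambda(A)\ge e^{-(c+2)/\nu(A)}-\alpha.\tag{10}$$

**Part (a).** We may assume $\kappa_i<\infty$. Fix $c>\kappa_i$ and $r'<r<\rho_*$, and take $\theta$ from Definition 4. By (9), for every $b$ there is $\lambda$ with $\rho(\lambda)>r$ and $D(\nu,\lambda^\alpha)\le c+\alpha$.

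We may assume $\lambda\succeq\nu$. To see this, replace $F_\lambda$ by $\min(F_\lambda,F_\nu)$, which does not decrease $\rho$. This replaces $F=F_{\lambda^\alpha}$ by $\min(F,F_\nu)$. On any interval, the increments of $\min(F,F_\nu)$ and $\max(F,F_\nu)$ lie between those of $F$ and $F_\nu$ and have the same sum. Convexity of $-\log$, applied on finite interval partitions, gives
$$D(\nu,\min(F,F_\nu))+D(\nu,\max(F,F_\nu))\le D(\nu,F).$$
So the divergence bound is preserved.

Let $x_0=\inf\{x:F_\nu(x)\ge\theta\}$ and $\gamma=\alpha/F_\lambda(x_0)$. By (10), $\gamma\to0$ as $b\to\infty$. Define the law
$$\lambda'=\lambda-\gamma\,\lambda|_{(-\infty,x_0]}+\alpha\nu .$$
For $x\ge x_0$ we have $F_{\lambda'}\le F_\lambda$. For $x<x_0$ we have $F_{\lambda'}\le(1-\gamma)F_\lambda+\gamma F_\nu\le F_\nu<\theta$. So $\lambda'$ dominates the law in Definition 4, and $\rho(\lambda')>r'$.

Since $\lambda'\ge(1-\gamma)\lambda^\alpha$ as measures,
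$$\mathcal K(\nu,r')\le c+\alpha-\log(1-\gamma).$$
Let $b\to\infty$, $c\downarrow\kappa_i$ and $r'\uparrow\rho_*$, and apply (2).

**Part (b).** Fix $r<\rho_*$. Moments determine laws on a compact interval. By compactness, there is therefore $s_0$ such that, for $s\ge s_0$, every law sharing the first $\lceil\log(s+1)\rceil$ moments of $\nu_*$ has value above $r$.

For $s<s_0$ and large $t$, the ball contains $(1-\alpha)\nu_*+\alpha\hat\nu_{*,s}$, whose value exceeds $r$ for a small fixed $\alpha$. By Lemma 1 and the sum in (5), the expected number of rounds with $B_*(t)\le r$ is finite.

Let $0<c<\min_{\rho(\lambda)\ge r}D(\nu_i,\lambda)$. By joint lower semicontinuity of $D$ and compactness, the same inequality holds on a weak neighborhood of $\nu_i$. The probabilities that $\hat\nu_{i,s}$ lies outside this neighborhood are summable, by Hoeffding's inequality. Every other pull of arm $i$ requires $sc\le\beta(s,n)$, and hence $s\le(1+o(1))L/c$. Let $c$ increase to its bound and $r\uparrow\rho_*$. ∎

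**Proof of Corollary 2.** Since $u\circ Q_\lambda$ is nondecreasing, the law in Definition 4 has value at least
$$\int_{(0,\theta)}u(Q_\nu)\,dW+r\,W([\theta,1)).$$
This tends to $r$ as $\theta\to0$, which proves tail-continuity.

Suppose $u$ is bounded above or $W$ vanishes near $1$. If $\lambda$ is within $\epsilon$ of $\nu$ in total variation, then $Q_\lambda(t)\le Q_\nu(t+\epsilon)$, where $Q_\nu=\infty$ on $[1,\infty)$. By monotone convergence,
$$\int u(Q_\nu(t+\epsilon))\,W(dt)\downarrow\rho(\nu)\qquad\text{as }\epsilon\downarrow0 .$$
Pinsker's inequality gives $\mathcal K(\nu,r)>0$ for all $r>\rho(\nu)$, and Theorem 4 applies.

Otherwise, let $X\sim\nu$ and mix $\nu$ with weight $\alpha$ on the law of $\max(X,M)$. The divergence from $\nu$ is at most $-\log(1-\alpha)$, and the value tends to infinity with $M$. So $\mathcal K_i=0$, and (1) applies. ∎

### F. Proof of Theorem 5

Write $\nu=\nu_i$ and $r=\rho_*$.

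**Part (a).** Fix a compact set $A\not\ni0$ with $\nu(A)>0$. Call a sequence $\lambda_k\in\mathcal P_2$ *admissible* if $\liminf\rho(\lambda_k)\ge r$ and $\liminf\lambda_k(A)>0$. For large $k$, attach to $\lambda_k$ a nonnegative quadratic $\ell_k$ with a zero at $y_k$:

| Criterion | $y_k$ | $\ell_k(x)$ |
|---|---|---|
| $-\sigma^2$ | $m(\lambda_k)$ | $(x-y_k)^2/(-r)$ |
| $m-\omega\sigma^2$ | $m(\lambda_k)+\frac1{2\omega}$ | $(x-y_k)^2/v_k$, where $v_k=\frac{y_k-r}\omega-\frac1{4\omega^2}$ |
| $m/\sigma$ | $(\lambda_kx^2)/m(\lambda_k)$ | $(1+r^2)(1-x/y_k)^2$ |

We use three elementary identities:
$$\sigma^2=\min_y\lambda(x-y)^2,\qquad m-\omega\sigma^2=\max_y\Big\{y-\frac1{4\omega}-\omega\lambda(x-y)^2\Big\},$$
$$\frac1{1+(m/\sigma)_+^2}=\min_{z\ge0}\lambda(1-zx)^2 .$$
They show that $\limsup\lambda_k\ell_k\le1$, that $v_k\ge1/(8\omega^2)$ eventually, and that for $\ell=\ell_k$ and every $\lambda\in\mathcal P_2$,
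$$\lambda\ell\le1\ \Rightarrow\ \rho(\lambda)\ge r,\qquad\lambda\ell<1\ \Rightarrow\ \rho(\lambda)>r.\tag{11}$$

Since $\lambda_k(A)$ stays away from zero, $\min_A\ell_k$ is bounded. So $y_k$ is bounded in the first two cases, and $1/y_k$ is bounded in the third. The coefficients of $\ell_k$ are therefore bounded, and every limit of the $\ell_k$ also satisfies (11).

*Positivity.* If $\mathcal K_i=0$, there is an admissible sequence converging to $\nu$ in total variation. Along a subsequence, $\ell_k\to\ell$. For every $M$,
$$\nu\min(\ell,M)=\lim_k\lambda_k\min(\ell_k,M)\le1 .$$
So $\nu\ell\le1$, and (11) gives $\rho(\nu)\ge r$. This contradicts suboptimality.

*The constant.* Let $c>\kappa_i$ and $\alpha_k=e^{-k}$. By (9) and (10), there is an admissible sequence with $D(\nu,\lambda_k^{\alpha_k})\le c+\alpha_k$. Put
$$\lambda_k'=(1-\gamma)\lambda_k^{\alpha_k}+\gamma\delta_{y_k},\qquad0<\gamma<1 .$$
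Since $\nu$ has finite variance, $\nu\ell_k$ is bounded. Hence $\limsup\lambda'_k\ell_k\le1-\gamma$, and (11) gives $\rho(\lambda_k')>r$ for large $k$. Therefore $\mathcal K_i\le c-\log(1-\gamma)$.

Letting $\gamma\downarrow0$ and $c\downarrow\kappa_i$ gives $\mathcal K_i\le\kappa_i$, and (2) gives the upper bound. In particular, `EL-UCB` is consistent on all instances covered by part (a). These include the alternatives needed for (1), which gives the matching lower bound.

**Part (b).** As $M\to\infty$, the variance of $(1-\alpha)\nu+\alpha\delta_M$ tends to infinity, and its SR tends to $\sqrt{\alpha/(1-\alpha)}>0$. Its divergence from $\nu$ is at most $-\log(1-\alpha)$. So $\mathcal K_i=0$, and (1) applies.

**Part (c).** Let $c>\kappa_i$. By (9), choose $\lambda_k\in\mathcal P$ with $\liminf\sigma^2(\lambda_k)\ge r$ and $D(\nu,\lambda_k^{\alpha_k})\le c+\alpha_k$. Fix $\lambda^\circ\in\mathcal P$ with variance above $r$.

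Variance is concave in the law, so $(1-\gamma)\lambda_k^{\alpha_k}+\gamma\lambda^\circ\in\mathcal P$ has variance above $r$ for large $k$. As in part (a), $\mathcal K_i\le\kappa_i$, and (2) finishes the proof. ∎
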